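# One Changed Mechanism Generically Identifies the Downstream Causal Graph of a Confounded Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal discovery from time series with several regimes usually assumes that there are no hidden confounders. We show that the regime change itself can replace this assumption. We study additive-noise structural equations with lagged and instantaneous effects. The noise may be dependent across variables and over time, but its unknown stationary law is the same in all regimes. For generic analytic contractive mechanisms, a change in one unknown equation, even by a constant, identifies the parents of every downstream variable, pooled over the two regimes, provided the changed variable lies on a feedback loop such as a self-lag. Every model that fits both regimes contains these edges, and some model contains no others. In the sparsest models, the downstream mechanisms of each regime are determined up to an explicit ambiguity, which reduces to constants under a graphical condition. We prove this in two settings. In the first, the regimes share an unknown causal order and the noise has i.i.d. innovations with analytic marginals, as every regular Gaussian process does. In the second, the predictive densities of the noise lie in a generic finite-dimensional family, and edges may reverse or form instantaneous cycles. If every variable is downstream, the graphical condition holds and the noise is ergodic, a score over a compact model class recovers the number of regimes, their boundaries and their graphs from one trajectory with long segments.

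## 1 INTRODUCTION

Many multivariate time series (MTS) pass through regimes with different causal mechanisms. Rahmani and Frossard (2025a) introduced CASTOR to learn such regimes together with their temporal causal graphs. Its theory assumes independent Gaussian noise of equal variance and no hidden common causes. In their biosphere–atmosphere study, every variable is reported as a cause of global radiation. They attribute this error to the assumption of causal sufficiency and leave confounders to future work, as do Hulsman et al. (2026).

We start from a particular feature of CASTOR's model: the mechanisms change between regimes, while the law of the noise does not. We keep this feature and let the noise carry hidden common causes. One regime can then always be explained by the empty graph, with the data as its own noise. Two regimes must be explained by the same noise law, and this turns out to be a strong constraint.

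It is strong even when only one equation changes. The change displaces the inputs of every downstream mechanism, so each of them is evaluated at two different points under the same noise. For a generic nonlinear mechanism, this is as informative as changing the mechanism itself.

Our contributions, for generic analytic contractive mechanisms and under the assumptions of Section 4, are as follows.

- We determine which edges two regimes force under hidden confounding: exactly those that point to a variable at or downstream of a change. In a strongly connected system, one changed equation forces the whole graph.
- We describe the remaining ambiguity in the mechanisms. A graphical condition reduces it to constants, which identifies the graph of each regime.
- We cover all regular Gaussian noise processes when the regimes share a causal order. For generic noise, we also cover reversed edges and instantaneous cycles.
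- We give a score that consistently recovers unknown regimes and their graphs, when segments are long and the mechanisms are identified up to constants.

**Related works.** Identifiability under regime switching has been extended to heteroscedastic noise (Rahmani and Frossard, 2025b), multiple lags (Balsells-Rodas et al., 2026) and exponential families (Hulsman et al., 2026). These works do not identify graphs under persistent hidden confounding within a regime. Methods that allow general confounders return equivalence classes (Entner and Hoyer, 2010; Gerhardus and Runge, 2020; Jaber et al., 2020).

Full graphs can be identified from changes in the noise. Rothenhäusler et al. (2015) do so for linear confounded models with at least three environments, and Zou et al. (2026) use heteroscedasticity along auxiliary variables. Montagna (2026) treats nonlinear models with two auxiliary environments, without confounders and with every source rescaled.

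Closest in spirit are Torgovitsky (2015) and D'Haultfœuille and Février (2015), who identify a nonlinear confounded effect from a binary instrument; see also Nasr-Esfahany et al. (2023). There, the graph and the exclusion restriction are known. Here, both the graph and the location of the change are unknown.

We borrow several ideas. The uniqueness of triangular transports goes back to Rosenblatt (1952) and Knothe (1957). Proposition 1 adapts Hilbert's count of Taylor coefficients for superpositions of functions (see Vitushkin, 2004). Our notion of genericity follows Hunt et al. (1992). Condition (V) below resembles the variability conditions of nonlinear ICA (Hyvärinen et al., 2019), and covered parents are the analogue of surrounding nodes in causal representation learning (Jin and Syrgkanis, 2023). The score uses a distributional distance of the kind used by Khaleghi and Ryabko (2014).

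## 2 FRAMEWORK

**Notation.** An MTS has $d\ge2$ variables, and $L\ge1$ bounds the lag. We write $x_{t,j}$ for the value at the node $(t,j)$, and $x_{<t}=(x_{t-1},\dots,x_{t-L})$. Coordinate vectors are denoted by $\mathbf 1_k$. Smooth means $C^\infty$.

**Definition 1 (Mechanism).** A *mechanism* is a smooth map $g:\mathbb R^d\times\mathbb R^{dL}\to\mathbb R^d$ such that $g_j(x,p)$ does not depend on $x_j$, and $r_p(x)=x-g(x,p)$ is a diffeomorphism for every $p$. The *residual* of a series $x$ is $(Rx)_t=x_t-g(x_t,x_{<t})$. The node $(t-\tau,i)$ is a *parent* of $(t,j)$ if $g_j$ depends on $x_{t-\tau,i}$. The temporal causal graph $\mathcal G$ is the set of edges into time $0$. The *summary graph* forgets the lags.

Instantaneous cycles are allowed. A mechanism is *contractive* if there are weights $\omega_i>0$ and $\kappa<1$ such that, everywhere and for all $j$,

$$\sum_{\tau=0}^L\sum_{i=1}^d\omega_i\left|\frac{\partial g_j}{\partial x_{t-\tau,i}}\right|\le\kappa\,\omega_j. \tag{1}$$

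**Definition 2 (Model).** A *model* consists of mechanisms $g^1,\dots,g^K$, a stationary noise process $\epsilon$, and processes $X^u_t=F^u(\epsilon_t,\epsilon_{t-1},\dots)$, with $F^u$ measurable, that satisfy

$$X^u_t=g^u(X^u_t,X^u_{<t})+\epsilon_t,\qquad u=1,\dots,K. \tag{2}$$

Two models are *equivalent* if they give each $X^u$ the same law. A model is *ordered* if one ordering of the variables makes all instantaneous edges of all regimes point forward.

Equation (2) is CASTOR's structural equation without independence of the noise. It includes any number of exogenous hidden causes that enter additively, at any lags. Only the separate laws of the $X^u$ are observable, not their joint law.

We use the following standard consequences of (1). In the norm $\max_i|x_i|/\omega_i$, two solutions with the same noise approach each other by a factor $\kappa$ every $L$ steps. Hence an integrable stationary noise gives a unique stationary solution. This solution is integrable, and it is the limit of the recursion started from zero in the remote past. Also, $I-\partial g/\partial x_t$ is diagonally dominant after rescaling, so its principal minors are nonzero.

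**Generic mechanisms.** A *bump* of degree $N$ is a function $Q(z)e^{-|z|^2}$, where $Q$ is a polynomial of degree at most $N$. For two regimes, fix any parent sets, and any real-analytic contractive mechanisms $\hat g^1,\hat g^2$ that use only those parents. Set

$$g^u_j=\hat g^u_j+\psi^u_j,$$

where $\psi^u_j$ is a bump of degree $N$ in the parents of $j$ in regime $u$. Each variable is declared to be of one of two kinds.

- A *tied* variable has the same parents and the same bump in both regimes. Its change $g^2_j-g^1_j$ is therefore a prescribed function, possibly zero.
- An *untied* variable has two separate bumps, and its parents may differ between the regimes.

Let $\alpha$ collect all the coefficients. It ranges over an open ball $\mathcal B$ around $0$ on which both mechanisms stay contractive. *Generic* means for Lebesgue-almost every $\alpha\in\mathcal B$. Generically, all prescribed parents are actual parents.

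**The reach of a change.** A variable is *changed* if it is untied or $\hat g^1_j\ne\hat g^2_j$. Let $D$ consist of the changed variables and their descendants in the union of the two summary graphs. We say that a node lies in $D$ if its variable does.

The *pruned* mechanisms are obtained by setting $g^u_j=0$ for $j\notin D$. For a node $c$, let $\rho^u_c$ be its pruned residual: $x_c-g^u_c(x)$ if $c$ lies in $D$, and $x_c$ otherwise. Let $\mathrm{Pa}(c)$ be the union of its parent sets under the two pruned mechanisms. We abbreviate $\mathrm{Pa}((0,j))$ to $\mathrm{Pa}(j)$. A parent $c\in\mathrm{Pa}(j)$ is *covered* if $\mathrm{Pa}(c)\subseteq\mathrm{Pa}(j)$.

## 3 LEARNING REGIMES FROM STATIONARY RESIDUALS

Least squares is biased under confounding. We look instead for regimes and mechanisms that make the residual process stationary.

A *schedule* is a piecewise constant map from $(0,1]$ onto a finite set of labels, with pieces of length at least a fixed $\zeta>0$. Labels may recur. We observe one trajectory, started from fixed values:

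$$x_t=g^{z(t/T)}(x_t,x_{<t})+\epsilon_t,\qquad t=1,\dots,T.$$

The schedule $z$ and its number of labels $K$ are unknown.

Let $\mathcal H$ be a set of mechanisms that satisfy (1) with common $\omega$ and $\kappa$. We assume that it is compact under locally uniform convergence and contains the true mechanisms. A *candidate* consists of a schedule $z'$ with $K'$ labels and mechanisms $g'^1,\dots,g'^{K'}\in\mathcal H$. Its residuals are $x_t-g'^{z'(t/T)}(x_t,x_{<t})$.

Fix Lipschitz functions $\chi_1,\chi_2,\dots$, each of finitely many consecutive values and bounded by $1$, whose expectations determine the law of a stationary process. Let $\chi_{n,t}$ be $\chi_n$ evaluated on the residuals ending at time $t$, or $0$ if there are too few. Define

$$C_T=\sum_{n\ge1}\frac{2^{-n}}{T}\max_{s\le T}\Big|\sum_{t\le s}\chi_{n,t}-\frac sT\sum_{t\le T}\chi_{n,t}\Big|,$$

$$\mathrm{pen}=K'+\sum_{u<v}|\mathcal G'^u\cup\mathcal G'^v|+\frac{\zeta}{d^2(L+1)}\sum_u|\mathcal G'^u|,\qquad \mathcal S_T=-C_T-\lambda\,\mathrm{pen}.$$

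The last term of the penalty is less than $1$, so it only breaks ties.

## 4 IDENTIFIABILITY RESULTS

**Assumption 1 (Noise).** The true noise is stationary and integrable, and $\epsilon_t=m_t+\eta_t$. Given the past, $\eta_t$ has a positive density $f(\cdot\mid\theta_t)$. Here $m_t\in\mathbb R^d$ and $\theta_t\in\Theta$ are fixed measurable functions of the past noise, $\Theta$ is an open subset of a Euclidean space, and $\nabla_e\log f(e\mid\theta)$ is smooth in $(e,\theta)$. The process $\epsilon$ is a measurable function of the process $\eta$.

By the Wold decomposition, this holds for every *regular* stationary Gaussian process, meaning one that is purely nondeterministic with nonsingular innovation covariance. With $m_t=0$, it also holds for integrable noise emitted by a hidden finite Markov chain with positive transitions and smooth positive emission densities.

**Assumption 2 (Reach).** Every tied variable in $D$ that has parents has a parent in $D$.

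This only restricts changed variables. A self-lag, or any feedback loop through the variable, is enough.

**Definition 3 (Rigidity).** A diffeomorphism $r$ of $\mathbb R^d$ is *elementary* if $r_j(x)-x_j$ does not depend on $x_j$, for every $j$. The family $f$ is *rigid* if the identity is the only map $r_4\circ r_3^{-1}\circ r_2\circ r_1^{-1}$, with $r_1,\dots,r_4$ elementary, that pushes some $f(\cdot\mid\theta)$ to some $f(\cdot\mid\tilde\theta)$.

**Proposition 1 (Generic noise is rigid).** *Let $f$ be any family as in Assumption 1. For almost every bump $\psi$ of sufficiently large degree, the family of densities proportional to $f(e\mid\theta)\exp\psi(e)$ is rigid.*

**Assumption 3 (Setting).** One of the following holds.

- **(A)** The true model is ordered, $f$ does not depend on $\theta$, and $f$ and all its marginals are real-analytic. A *competitor* is any equivalent ordered model, with any order.
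- **(B)** The family $f$ is rigid. A *competitor* is any equivalent model.

A competitor need not satisfy Assumption 1. Its mechanisms need not be analytic, contractive or generic, and all of them may change between regimes. We mark its objects with primes, and write $\mathrm{Pa}'(j)$ for the union of its two parent sets of $(0,j)$.

**Theorem 1.** *Let $K=2$, let Assumptions 1–3 hold, and let $N$ be sufficiently large in terms of $d$ and $L$. For generic mechanisms, the following hold.*

*(i) Every competitor has $\mathrm{Pa}(j)\subseteq\mathrm{Pa}'(j)$ for all $j\in D$.*

*(ii) For every competitor and every $j\in D$, there is one smooth function $h_j$ such that, for both $u=1,2$,*

$$g^u_j-g'^u_j=h_j\big((\rho^u_c)_{c\in C'(j)}\big),\qquad C'(j)=\{c\in\mathrm{Pa}'(j):\mathrm{Pa}(c)\subseteq\mathrm{Pa}'(j)\}.$$

*(iii) The pruned mechanisms define a competitor.*

*Thus the pruned union graph is the unique sparsest union graph of a competitor. In a sparsest competitor, if $j\in D$ has no covered parent, then $g^1_j-g'^1_j$ and $g^2_j-g'^2_j$ equal the same constant, and $j$ has its true parents in each regime.*

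**Corollary 1.** *Under Assumptions 1 and 3, take a generic system with a strongly connected summary graph. Let the second regime add to one equation a prescribed nonzero analytic function of its parents that preserves contractivity, for example a constant. Then the true graph is the unique sparsest union graph of a competitor. If no parent is covered, every sparsest competitor has the true mechanisms up to additive constants.*

Indeed, $D$ then contains every variable, and Assumption 2 holds.

The next result is the counterpart of CASTOR's score theorem without causal sufficiency. In setting (A), the true model and all candidates are required to be ordered.

**Theorem 2.** *Let $K\ge2$, and let the noise be stationary, integrable and ergodic. Suppose that for each pair of regimes, $D$ contains every variable, no parent is covered, and the conclusions of Theorem 1 hold. Then there is $\lambda_0>0$ with the following property. For every $\lambda\in(0,\lambda_0)$, almost surely, any candidates that maximize $\mathcal S_T$ up to $o(1)$ satisfy, after relabeling:*

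- *$K'=K$ and $\mathcal G'^u=\mathcal G^u$ for all $u$, once $T$ is large;*
- *the fraction of wrongly labeled times tends to zero;*
- *the mechanisms converge locally uniformly to the true ones, up to a constant vector common to all regimes.*

The proofs are in Appendices A–D.

## 5 EXAMPLES

### 5.1 A confounded ring

Let each $x_{t,j}$ with $j\ge2$ have the parents $x_{t-1,j}$ and $x_{t,j-1}$, and let $x_{t,1}$ have the parents $x_{t-1,1}$ and $x_{t-1,d}$. Let the noise be any regular Gaussian process, so that every pair of nodes may be confounded. The model is ordered and strongly connected, and no parent is covered. By Corollary 1, shifting one intercept generically identifies all $2d$ edges, and all $d$ functions up to constants, however large $d$ is.

### 5.2 Limits of Theorem 1

**Genericity cannot be dropped.** If the mechanisms are linear and only intercepts change, then $X^2-X^1$ is constant. The empty graph with noise $X^1$ then explains both regimes.

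**Covered parents cause a real ambiguity.** In an ordered model, let $c=(-\tau,i)$ be a covered parent of $j$. Then $i\ne j$, because a finite nonempty parent set cannot contain its own time shift. In the pruned model, subtract any smooth function $h(\rho^u_c)$ from $g^u_j$ in both regimes. This adds no edge to the union graph. It adds to noise coordinate $j$ a function of coordinate $i$, which is a causally invertible operation and is the same in both regimes. The result is another sparsest competitor.

**Reversed edges need a condition on the noise.** Let $d=2$, with i.i.d. Gaussian noise of unit variances and correlation $\gamma\ne0$. Let the only instantaneous edge be $1\to2$ in regime 1 and $2\to1$ in regime 2. Put

$$g'^1_2=g^1_2+2\gamma(x_{t,1}-g^1_1),\qquad g'^2_1=g^2_1+2\gamma(x_{t,2}-g^2_2),$$

and keep the other two functions. Both residual processes are i.i.d. Gaussian with unit variances and correlation $-\gamma$. This equivalent model violates (ii), whatever the mechanisms are.

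## 6 CONCLUSION

When regimes share their noise law, a local change generically reveals the structure downstream of it despite hidden confounding. Our results need hidden causes that are exogenous, additive and unaffected by the regime, together with Assumptions 1–3. They give no convergence rates and no efficient algorithm for maximizing the score.

## A TWO STANDARD TOOLS

**Lemma 1 (Interpolation).** *At $n$ distinct points, a bump of degree $n(k+1)$ can be given arbitrary values and derivatives up to order $k$.*

*Proof.* Fix one of the points, $z$. For each other point, choose an affine function that vanishes there but not at $z$. Let $\Pi$ be the product of their $(k+1)$-th powers. The function $\Pi Qe^{-|\cdot|^2}$ has zero Taylor polynomial of order $k$ at the other points. As $Q$ ranges over polynomials of degree at most $k$, its Taylor polynomial at $z$ is arbitrary. Sum over $z$. ∎

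**Lemma 2 (Counting).** *Let $U\subseteq\mathbb R^n\times\mathbb R^a$ be open, and let $\Lambda:U\to\mathbb R^b$ be smooth, with $b>a$. If $\partial\Lambda/\partial\alpha$ is surjective at every $(\alpha,w)\in U$, then for almost every $\alpha$ the equation $\Lambda(\alpha,w)=0$ has no solution in $U$.*

*Proof.* The zero set is a manifold of dimension $n+a-b<n$, so its projection to $\mathbb R^n$ is null. ∎

## B PROOF OF PROPOSITION 1

Write $\ell_\theta=\log f(\cdot\mid\theta)$. If the tilted family is not rigid, there are $\theta,\tilde\theta$, a map $\phi$ as in Definition 3, and a point $a$ with $b=\phi(a)\ne a$, such that

$$\ell_\theta+\psi-(\ell_{\tilde\theta}+\psi)\circ\phi-\log|\det\partial\phi| \tag{3}$$

is constant. Let $\Lambda$ list the derivatives of (3) at $a$ of orders $1,\dots,k$. It has $\binom{k+d}{d}-1$ entries, all of which vanish.

The four elementary maps are given by $4d$ functions of $d-1$ variables. Let $w$ list the derivatives of these functions, of orders $1,\dots,k+1$, at the points used to compute $\phi(a)$. It has at most $4d\binom{k+d}{d-1}$ entries. By the chain rule and the inverse function theorem, $\Lambda$ is a smooth function of the coefficients of $\psi$ and of $(a,b,\theta,\tilde\theta,w)$. Its domain is the open set where $a\ne b$ and the four Jacobians are invertible.

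Let the degree be at least $2(k+1)$. By Lemma 1, we can vary the derivatives of $\psi$ at $a$ freely while fixing those at $b$. So the derivative of $\Lambda$ in the coefficients is surjective. Finally,

$$\binom{k+d}{d}\Big/\binom{k+d}{d-1}=\frac{k+1}{d}\to\infty.$$

For large $k$, the number of equations therefore exceeds $2d+2\dim\Theta+4d\binom{k+d}{d-1}$, and Lemma 2 applies. ∎

## C PROOF OF THEOREM 1

We first show that every competitor couples the two regimes in the same way as the true model. We then show that this coupling determines the parents.

### C.1 Every competitor has the true coupling

**Lemma 3.** *For generic mechanisms, every competitor satisfies $R'^1X^1=R'^2X^2$ almost surely.*

*Proof.* Put $x=X^1$ and $\epsilon'=R'^1x$. By equivalence, $\epsilon'$ has the law of the competitor's noise. The relation $x=F'^1(R'^1x)$ is a property of the law of $x$, so it holds almost surely.

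Put $y=F'^2(\epsilon')$. Then $y$ has the law of $X^2$, and $R'^2y=\epsilon'$. Put $\tilde\epsilon=R^2y$. It has the law of $\epsilon$, and $y=F^2(\tilde\epsilon)$. It suffices to prove that $\tilde\epsilon=\epsilon$, because then $y=X^2$.

All these maps use only the present and the past. Hence $\epsilon,x,\epsilon',y,\tilde\epsilon$ generate the same filtration, up to null sets. Define $\tilde m_t,\tilde\theta_t,\tilde\eta_t$ from $\tilde\epsilon$ as in Assumption 1. Condition on the past before $t$, and put

$$p=x_{<t},\quad q=y_{<t},\quad a=r^1_p-m_t,\quad b=r^2_q-\tilde m_t,\quad \Psi=(r'^2_q)^{-1}\circ r'^1_p.$$

Then $y_t=\Psi(x_t)$ and $\tilde\eta_t=\phi(\eta_t)$, where $\phi=b\circ\Psi\circ a^{-1}$. So, almost surely, $\phi$ pushes $f(\cdot\mid\theta_t)$ to $f(\cdot\mid\tilde\theta_t)$. We show that $\phi$ is the identity. This gives $\tilde\eta=\eta$, and then $\tilde\epsilon=\epsilon$ by Assumption 1.

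In setting (B), this is the definition of rigidity. The rest of the proof treats setting (A).

*Step 1: a generic property.* Call a set $B$ of variables *closed* if it contains the instantaneous parents of its members in both true regimes. Let $\ell_B$ be the logarithm of the marginal of $f$ on $B$. For closed $B$, the coordinates of $r^u_p$ in $B$ form a map $r^u_{p,B}$ of $\mathbb R^B$.

Let $j\to c$ be an instantaneous edge inside $B$ in regime $u$, and let $v$ be the other regime. We claim that, generically, the identity

$$\ell_B\big(r^u_{p,B}(x+\xi\mathbf 1_j)-m\big)=\ell_B\big(r^v_{q,B}(y+\xi\mathbf 1_j)-\tilde m\big)\quad\text{for all }\xi\in\mathbb R \tag{4}$$

has no solution $(x,y,m,\tilde m,p,q)$ with

$$x_j\ne y_j,\qquad \beta:=(\partial_c\ell_B)\big(r^u_{p,B}(x)-m\big)\ne0. \tag{5}$$

There are at most $4d+2dL$ unknowns. Let $k=4d+2dL+1$, and let $\Lambda$ list the first $k$ derivatives at $\xi=0$ of the difference of the two sides of (4).

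For $1\le n\le k$, vary $\psi^u_c$ by a bump that equals $\xi^n+O(\xi^{k+1})$ along the line on the left of (4). If $c$ is tied, require also that this bump be $O(\xi^{k+1})$ along the line on the right. Lemma 1 allows this because $x_j\ne y_j$. The first variation of the difference of the two sides is $-\beta\xi^n+O(\xi^{n+1})$. These $k$ variations show that $\partial\Lambda/\partial\alpha$ is surjective on the open set (5). Lemma 2, applied to the finitely many choices of $(B,j,c,u)$, proves the claim.

*Step 2: a common triangular order.* Call a map *unit triangular* if it adds to each coordinate a function of the earlier coordinates. The map $\Psi$ is unit triangular in the competitor's order. Let

$$E=\{i:\Psi_i(x)=x_i\text{ for all }x\}.$$

Move $E$ to the front of that order, and arrange $E$ internally in the true order. The map $\Psi$ stays unit triangular. Number the variables in this new order.

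We show by downward induction that $\{1,\dots,j\}$ is closed for every $j\ge|E|$. This is clear for $j=d$. Suppose that $B=\{1,\dots,j\}$ is closed and $j>|E|$. The maps $a_B$, $b_B$ and $\Psi_B$ have unit Jacobian determinant. Comparing the conditional densities of $x_{t,B}$ and $y_{t,B}$ gives

$$\ell_B\circ a_B=\ell_B\circ b_B\circ\Psi_B.$$

Since $j$ is last in $B$, we have $\Psi_B(x+\xi\mathbf 1_j)=\Psi_B(x)+\xi\mathbf 1_j$. So (4) holds for every $x$, with $u=1$ and $y=\Psi_B(x)$.

Suppose that $j$ has an instantaneous child $c\in B$ in regime 1. Since $j\notin E$, we have $x_j\ne y_j$ on a nonempty open set. The function $\partial_c\ell_B$ is analytic, and it is not identically zero because densities are integrable. So it is nonzero on a dense set, and some $x$ satisfies (5). This contradicts Step 1. The same argument, with the two sides exchanged, applies to regime 2. Hence $B\setminus\{j\}$ is closed.

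The new order is therefore a causal order for both true regimes, and $\phi$ is unit triangular in it.

*Step 3: conclusion.* The map $\phi$ preserves $f$. Suppose that it fixes the first $j-1$ coordinates. Then it translates coordinate $j$ by a function of these coordinates, while preserving its conditional law given them. No probability law is invariant under a nonzero translation, so $\phi$ fixes coordinate $j$ as well. By induction, $\phi$ is the identity. ∎

### C.2 Functions that ignore a node in both regimes

Let $W=\{-2L,\dots,0\}\times\{1,\dots,d\}$. A *state* $s$ lists the values of both series at the $L$ times preceding $W$. Let $Z$ be the support of the state of $(X^1,X^2)$.

Given the past, the noise on $W$ has a positive density. So the joint support of the state and this noise is $Z\times\mathbb R^W$. For the same reason, and by stationarity, updating both series with any common noise value maps $Z$ into itself.

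The variables outside $D$ form an autonomous contractive system that is the same in both regimes. Hence $X^1=X^2$ outside $D$, and the two halves of any $s\in Z$ agree there.

For $s\in Z$, the pruned residuals define diffeomorphisms $\rho^1,\rho^2$ of $\mathbb R^W$. Two windows $x,y$ are produced from $s$ by a common noise exactly when $\rho^1(x)=\rho^2(y)$. Let $J^u$ be the Jacobian of $\rho^u$. For $k\in W$, put

$$\mathrm{Ch}(k)=\{c\in W:k\in\mathrm{Pa}(c)\},\qquad w^k(x)=J^1(x)^{-1}J^2(y)\mathbf 1_k,$$

where $y$ solves $\rho^2(y)=\rho^1(x)$. Thus $w^k=\partial x/\partial y_k$. Consider the following condition on $s$.

**(V)** For every $k\in W$ and for a dense set of $x$, the functions $\xi\mapsto w^k_c(x+\xi\mathbf 1_k)$, $c\in\mathrm{Ch}(k)$, are linearly independent.

**Lemma 4.** *Assume (V), and let $S:\mathbb R^W\to\mathbb R$ be smooth. If neither $S\circ\rho^1$ nor $S\circ\rho^2$ depends on coordinate $k$, then $S$ depends on no coordinate in $C=\{k\}\cup\mathrm{Ch}(k)$.*

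*Proof.* Fix $x$ in the dense set of (V), and let

$$V(x)=\{v:(J^1(x)v)_i=0\text{ for all }i\notin C\}.$$

This space has dimension $|C|$. For $i\notin C$, neither $\rho^1_i$ nor $\rho^2_i$ depends on coordinate $k$. Hence $V$ is constant along the line $x+\xi\mathbf 1_k$, and it contains $\mathbf 1_k$ and every $w^k(x+\xi\mathbf 1_k)$.

By (V), the restrictions of the vectors $w^k(x+\xi\mathbf 1_k)$ to $\mathrm{Ch}(k)$ span $\mathbb R^{\mathrm{Ch}(k)}$. The restriction of $\mathbf 1_k$ is zero. So these vectors, together with $\mathbf 1_k$, span $V(x)$.

The gradient of $S\circ\rho^1$ is constant along the line and annihilates $\mathbf 1_k$. At each point of the line it also annihilates $w^k$, since their product is $\partial_k(S\circ\rho^2)=0$. So it annihilates $V(x)$.

For $c\in C$, we have $J^1(x)^{-1}\mathbf 1_c\in V(x)$, which gives $\partial_cS(\rho^1(x))=0$. Density and continuity finish the proof. ∎

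### C.3 One change gives variability everywhere downstream

**Lemma 5.** *For generic mechanisms, some $s\in Z$ satisfies (V).*

*Proof.* With zero noise, each regime converges to a unique fixed point. The set $Z$ is closed and invariant, so it contains the state in which both series sit at their fixed points.

Let $t_0=-(d+3)L$. Keep both series at their fixed points before $t_0$, and drive them with a common noise $e=(e_{t_0},\dots,e_0)$. Call the resulting paths $x^1,x^2$. They are analytic in $(\alpha,e)$ by the implicit function theorem, and their state before $W$ lies in $Z$. Along these paths, each bump is evaluated at finitely many points, including the fixed-point arguments. The number of points is bounded in terms of $d$ and $L$, so Lemma 1 applies for large $N$.

*Step 1: different times give different arguments.* Consider the finitely many analytic functions $x^u_{t,i}-x^v_{t',i}$. Choose $(\alpha_0,e^0)$ at which all those that are not identically zero are nonzero.

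If $t>t'$ and $t\ge t_0$, the function is not identically zero, because $e_t$ moves $x^u_t$ freely and leaves earlier values fixed. Now take a node $(t,j)$ with $t\ge t_0+L$ that has a parent in regime $u$. At $(\alpha_0,e^0)$, the argument of $\psi^u_j$ at this node differs from every argument of that bump at any other time, in either regime.

*Step 2: the change propagates.* Let $\Omega$ be the set of nodes at which $x^1-x^2$ is not identically zero. Let $t\ge t_0+L$, and suppose that $j$ has a parent in some regime $u$. We claim that $(t,j)\in\Omega$ if $j$ is untied or if $(t,j)$ has a parent in $\Omega$.

In either case, the argument of $\psi^u_j$ at $(t,j)$ in regime $u$ differs from all other arguments of that bump. Vary $\psi^u_j$ by a bump that equals $1$ at this argument and $0$ at the others. The path of the other regime is unchanged, and so is $x^u$ before time $t$. The first variation of $x^u_t$ is

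$$(I-\partial g^u/\partial x_t)^{-1}\mathbf 1_j.$$

Its $j$-th entry is a ratio of principal minors, so it is nonzero. This proves the claim.

It follows that $(t,j)\in\Omega$ for every changed $j$ and every $t\ge t_0+L$. Only two cases are not covered by the claim.

- If $j$ is untied and has no parent in either regime, the two paths differ at $(t,j)$ by a constant that varies with $\alpha$.
- If $j$ is tied and $(t,j)$ has no parent in $\Omega$, they differ by $\hat g^1_j-\hat g^2_j$ evaluated at the common parents. This is not identically zero, since the parents take all values as $e$ varies.

Every variable of $D$ is reached from a changed variable by at most $d-1$ edges, each of lag at most $L$. By the claim and induction, $\Omega$ contains every node of $D$ at times $t\ge t_0+dL=-3L$.

*Step 3: a Wronskian is nonzero.* Fix $k\in W$ with $n=|\mathrm{Ch}(k)|\ge1$. Let $\Delta_k(\alpha,e)$ be the Wronskian at $\xi=0$ of the functions in (V), at the state and window given by our paths. It is analytic. We show that it is not identically zero.

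By Step 2 and Assumption 2, every tied node of $W$ that lies in $D$ and has parents has different arguments in the two regimes. Together with Step 1, this shows that each argument of a nonconstant bump at a node of $W$ in $D$ is distinct from all other arguments of that bump.

Let $\mathcal A$ be the affine space of coefficient vectors for which every bump takes the same values as under $\alpha_0$ at all its arguments. For $\alpha\in\mathcal A\cap\mathcal B$ and $e=e^0$, the paths are unchanged. By Lemma 1, as $\alpha$ ranges over $\mathcal A$, the derivatives of orders $1,\dots,n$ of the pruned mechanisms in their parents can be prescribed separately for each node of $W$ and each regime.

The Wronskian is a polynomial in these derivatives, divided by a power of $\det J^1\det J^2$. Its numerator is therefore a polynomial on $\mathcal A$. It suffices to find one point of $\mathcal A$, not necessarily in $\mathcal B$, where this polynomial is nonzero.

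List $\mathrm{Ch}(k)$ as $c_1,\dots,c_n$. For each $c_l$, choose a regime $u_l$ in which $k$ is its parent. Prescribe the derivatives so that, up to order $n$ and in coordinates centered at the two paths,

$$\rho^{u_l}_{c_l}(x)=x_{c_l}-x_k^{\,l}+\text{const},$$

while every other component is $\rho^u_c(x)=x_c+\text{const}$. Both determinants then equal $1$, and $w^k_{c_l}=\pm l\xi^{l-1}+O(\xi^n)$ along the line. These functions have a nonzero Wronskian.

So the numerator is a nonzero polynomial on $\mathcal A$. It is therefore nonzero at points of $\mathcal A\cap\mathcal B$ arbitrarily close to $\alpha_0$, and $\Delta_k\not\equiv0$.

*Step 4: conclusion.* The product of the $\Delta_k$ is a nonzero analytic function on a connected domain. So for almost every $\alpha$ there is an $e$ at which it is nonzero. Fix the part of $e$ before $W$, which fixes a state $s\in Z$. By analyticity, the product is nonzero on a dense set of windows, and (V) holds. ∎

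### C.4 Parents and mechanisms

Take $s$ from Lemma 5. Let $j\in D$, and write $j$ also for the node $(0,j)$. By Lemma 3 and the identity $R^1X^1=R^2X^2$, almost surely

$$(g^1_j-g'^1_j)(X^1_0,X^1_{<0})=(g^2_j-g'^2_j)(X^2_0,X^2_{<0}).$$

Both sides are continuous functions of the state and the noise on $W$. So the identity holds on all of $Z\times\mathbb R^W$. At the state $s$, this means that there is one smooth function $H$ on $\mathbb R^W$ with

$$H\circ\rho^u=g^u_j-g'^u_j,\qquad u=1,2.$$

Neither right-hand side depends on $x_j$. By Lemma 4, $\partial_jH=0$.

**Part (i).** Put $S(e)=e_j+H(e)$. Then $\partial_jS=1$ and $S\circ\rho^u=x_j-g'^u_j$. Suppose that $k\in\mathrm{Pa}(j)\setminus\mathrm{Pa}'(j)$. Neither $S\circ\rho^1$ nor $S\circ\rho^2$ depends on coordinate $k$, and $j\in\mathrm{Ch}(k)$. Lemma 4 gives $\partial_jS=0$, a contradiction.

**Part (ii).** By (i), neither $H\circ\rho^1$ nor $H\circ\rho^2$ depends on any $k\in W\setminus\mathrm{Pa}'(j)$. By Lemma 4, $H$ can depend on coordinate $c$ only if $c$ and all its parents in $W$ belong to $\mathrm{Pa}'(j)$. A node of $\mathrm{Pa}'(j)$ has time at least $-L$, so all its parents lie in $W$. Hence $H$ depends only on the coordinates in $C'(j)$.

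**Part (iii).** The pruned mechanisms are contractive, and they are ordered if the true ones are. Their residuals equal $\epsilon_{t,j}$ for $j\in D$ and $X^1_{t,j}=X^2_{t,j}$ otherwise. This is the same stationary process in both regimes. Its present and past determine $\epsilon_t$, and hence $X^1_t$ and $X^2_t$. So it is the noise of an equivalent model. ∎

## D PROOF OF THEOREM 2

Measure the distance between two schedules by the length of the set where they differ. The candidates then form a compact space on which $K'$ is locally constant. Dependence on a variable persists under small perturbations of a mechanism. So the penalty is lower semicontinuous, and it takes finitely many values.

### D.1 The limit of the score

For a candidate, let $\mu_n(b)=\mathbb E\,\chi_n(R'^{z'(b)}X^{z(b)})$, and put

$$C=\sum_n2^{-n}\sup_{a\in[0,1]}\Big|\int_0^a\mu_n-a\int_0^1\mu_n\Big|.$$

By dominated convergence, $C$ is continuous on the space of candidates. We claim that $C_T\to C$ uniformly, almost surely.

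Each $X^u$ is stationary and integrable, so $\max_{1\le t\le T}|X^u_t|=o(T)$. Within a segment of regime $u$, the difference $x_t-X^u_t$ decays geometrically. By induction over the segments, its initial size is $o(T)$. The residual maps are uniformly Lipschitz, so we may replace $x_t$ by $X^{z(t/T)}_t$ in every average.

Each $X^u$ is a factor of $\epsilon$ and is therefore ergodic. For a fixed candidate, Birkhoff's theorem on each interval where $z$ and $z'$ are both constant gives $C_T\to C$.

For two candidates and a fixed $n$, the normalized partial sums differ by at most a constant times the sum of three quantities, up to $O(1/T)$:

- the fraction of times at which their schedules differ;
- the fraction of times at which the series lies outside a given large ball;
- the largest distance between their mechanisms on that ball.

By the ergodic theorem, the second quantity is asymptotically small when the ball is large. Convergence on a countable dense set of candidates, compactness and the weights $2^{-n}$ now give uniform convergence.

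### D.2 Candidates with stationary residuals

The true candidate has $C=0$. Conversely, suppose that $C=0$. Then each $\mu_n$ is constant almost everywhere. So $R'^vX^u$ has the same law for all pairs of a true label $u$ and a candidate label $v$ that overlap on an interval.

By contractivity, $X^u$ is the unique stationary solution for $g'^v$ with noise $R'^vX^u$. It is a function of the present and past of this noise, and the function depends only on $g'^v$. Hence two true regimes that overlap the same candidate label have the same law.

Distinct true regimes $u,u'$ have distinct laws. Otherwise $(g^u,g^u)$ would be a competitor for this pair with no extra edges. Theorem 1(ii) would then give $g^{u'}=g^u$. For this pair the empty graph would thus be a competitor, and $D$ would contain no actual change, contrary to the hypothesis.

So each candidate label overlaps exactly one true regime, and $K'\ge K$. For each $u$, choose a candidate label $v(u)$ that overlaps it. For every pair $u,u'$, the mechanisms $(g'^{v(u)},g'^{v(u')})$ define a competitor. By Theorem 1(i),

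$$\mathcal G^u\cup\mathcal G^{u'}\subseteq\mathcal G'^{v(u)}\cup\mathcal G'^{v(u')}.$$

Let $\pi^*$ be the true penalty, and suppose that $\mathrm{pen}\le\pi^*$. The last term of the penalty lies in $[0,1)$, so $K'=K$ and all these inclusions are equalities. Then $z'=z$ almost everywhere after relabeling. By Theorem 1(ii), $g^u-g'^u$ is a constant vector that does not depend on $u$. We call such a candidate *correct*.

### D.3 Consistency

The candidates with $\mathrm{pen}<\pi^*$ form a compact set. By D.2, $C$ does not vanish there, so $C\ge\delta$ on this set for some $\delta>0$. Put $\lambda_0=\delta/\pi^*$, and fix $\lambda\in(0,\lambda_0)$.

The limiting score of the truth is $-\lambda\pi^*$. Candidates with a smaller penalty have limiting score at most $-\delta<-\lambda\pi^*$. Candidates with a larger penalty lose at least a fixed positive amount, because the penalty takes finitely many values. By uniform convergence, approximate maximizers eventually have penalty $\pi^*$, and their values of $C$ tend to zero.

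Every limit point of these maximizers thus has $C=0$ and $\mathrm{pen}\le\pi^*$, so it is correct. Along any convergent subsequence, eventually $K'=K$ and $\mathcal G'^u\supseteq\mathcal G^u$ for all $u$, after relabeling. Equality of the penalties then forces $\mathcal G'^u=\mathcal G^u$. By compactness, all three conclusions hold for the whole sequence. ∎
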